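# Full acceleration of the PDHGM under partial strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For saddle point problems that are strongly convex only on the range of a projection $P$, variants of the Chambolle–Pock method are known to converge at the mixed rate $O(1/N^2)+O(1/N)$. We show that the norm of the coupling operator $K$ in the slow term can be replaced, up to an exponentially small remainder, by an entropy number of $K(I-P)$ of index proportional to $N$. Together with a lower bound, this determines when $N$ deterministic proximal steps can guarantee the full rate $O(1/N^2)$: exactly when the $j$-th singular value of $K(I-P)$ is $O(1/j)$. In finite codimension the slow term decays exponentially, and an explicit method with scalar step lengths also attains the full rate.

## 1 Introduction

We study the saddle point problem
$$\min_{x\in X}\max_{y\in Y}\ G(x)+\langle Kx,y\rangle-F^*(y)\tag{P}$$
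on real Hilbert spaces, with $K\neq0$ bounded and linear, and $G$, $F^*$ proper, convex, and lower semicontinuous. Strong convexity is available only on a closed subspace $X_0\subset X$. That is, with $P$ the orthogonal projection onto $X_0$, there is $\gamma>0$ such that
$$G(x')-G(x)\ge\langle g,x'-x\rangle+\frac\gamma2\|P(x'-x)\|^2\qquad(x,x'\in X;\ g\in\partial G(x)).\tag{G-pc}$$
When $P=I$, the primal-dual method of Chambolle and Pock [2], or PDHGM, can be accelerated to the rate $O(1/N^2)$. Does this rate survive, for $Px$ and for the duality gap, when $P\ne I$?

Valkonen and Pock [21] raised this question and answered it in part. Under additional conditions, which hold on bounded domains, their Theorem 4.1 gives the rate $O(1/N^2)+O(1/N)$. For domains of radii $R_x$ and $R_y$, its second term is at best of the order $\|K\|R_xR_y/N$. The block-proximal methods of Valkonen [20] have the same mixed rate.

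We answer the question for every $K$ and $P$. Write $P^\perp:=I-P$, and let $R_x$ and $R_y$ now bound only the norms of a solution $(\hat x,\hat y)$. With $N=50m$ steps of the PDHGM, taken from suitably chosen points, we bound both the gap and $\gamma\|P(x_N-\hat x)\|^2$ by an absolute constant times
$$\frac{\|KP\|^2R_y^2}{\gamma N^2}+\frac{\bigl(e_m(KP^\perp)+2^{-m}\|K\|\bigr)R_xR_y}{N}.\tag{1.1}$$
The entropy number $e_m(KP^\perp)$ never exceeds $\|K\|$. It tends to zero if $KP^\perp$ is compact, and is at most $2^{-m/d}\|K\|$ if $X_0$ has codimension $d$. A lower bound then shows that, for $0<\alpha\le1$, the worst-case rate $O(1/N^{1+\alpha})$ is attainable if and only if the singular values satisfy $s_j(KP^\perp)=O(j^{-\alpha})$.

Full acceleration was previously known under further structure. Tran-Dinh and Zhu [19, §4.4] obtain it for linearly constrained problems with a separable objective, where $F^*$ is linear. Closest to our approach are methods for smooth problems with a block of small dimension $d$. Xu [23] treats that block by cutting planes, and Lezane et al. [10] by an interior point method, in both cases as one level of a nested scheme. Fomin and Gasnikov [4] avoid accurate inner solves. With centres of gravity regarded as free, they need $O((d+\sqrt{d\kappa})\log(1/\varepsilon))$ gradients at condition number $\kappa$. Their oracle differs from ours, and their coupling is more general. In (1.1), by contrast, the dimension does not enter the accelerated term, and may be infinite. The lower bounds of Ouyang and Xu [14] choose a difficult operator for each $N$, whereas ours holds for each given $K$.

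In Section 2 we interpret a step of the PDHGM as a cut. In Section 3 we derive a centre-of-gravity method and prove (1.1) as Theorem 3.1, our main result. This is a bound on the number of proximal steps: the auxiliary computations are expensive, and the constants are large. In Section 4 we therefore give an explicit method for finite codimension. Section 5 contains the lower bound and the characterisation, Corollary 5.1, and Section 6 some examples.

## 2 Primal-dual steps as cuts

### 2.1 Background

We write $u=(x,y)$ and $\|u\|_M^2:=\langle Mu,u\rangle$. A *step length operator* is bounded, self-adjoint, and positive, with a bounded inverse. A *solution* of (P) is a point $\hat u=(\hat x,\hat y)$ with
$$-K^*\hat y\in\partial G(\hat x),\qquad K\hat x\in\partial F^*(\hat y).\tag{OC}$$
For $u'\in\operatorname{dom}G\times\operatorname{dom}F^*$, the gap with respect to a comparison point $u$ is
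$$\mathcal G(u';u):=\bigl(G(x')+\langle Kx',y\rangle-F^*(y)\bigr)-\bigl(G(x)+\langle Kx,y'\rangle-F^*(y')\bigr).$$
It is convex in $u'$. By (OC) and (G-pc),
$$\frac\gamma2\|P(x'-\hat x)\|^2\le\mathcal G(u';\hat u).\tag{2.1}$$
In particular, all solutions share the same $P\hat x$. After a translation, we start our methods at the origin. For $R_x,R_y>0$ we set
$$U:=\{(x,y)\mid\|x\|\le R_x,\ \|y\|\le R_y\}.$$

### 2.2 Cuts and ergodic averages

Take $\sigma>0$ and a step length operator $T$ with $T^{-1}\ge\sigma K^*K$. One *step* of the PDHGM from $v=(v_x,v_y)$ is
$$\begin{aligned}x^+&:=(I+T\partial G)^{-1}(v_x-TK^*v_y),\\ y^+&:=(I+\sigma\partial F^*)^{-1}\bigl(v_y+\sigma K(2x^+-v_x)\bigr).\end{aligned}\tag{2.2}$$
Following the proximal point formulation of He and Yuan [7], we introduce
$$M:=\begin{pmatrix}T^{-1}&-K^*\\-K&\sigma^{-1}I\end{pmatrix},\qquad D:=\begin{pmatrix}T^{-1}&0\\0&\sigma^{-1}I\end{pmatrix}.$$
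Young's inequality gives $0\le M\le2D$. With the step we associate $\xi:=M(v-u^+)$, $\delta:=\|v-u^+\|_M$, and the *cut*
$$\ell(u):=\langle\xi,u^+-u\rangle-\frac\gamma2\|P(x-x^+)\|^2.\tag{2.3}$$
The use of resolvents to generate cuts is the idea behind projective splitting [3].

**Lemma 2.1.** *For all $u\in X\times Y$,*
$$\mathcal G(u^+;u)\le\ell(u)\le\langle\xi,v-u\rangle-\delta^2\qquad\text{and}\qquad|\langle\xi,u\rangle|\le\delta\|u\|_M.$$

*Proof.* By (2.2), $\xi=(g+K^*y^+,\,g'-Kx^+)$ for some $g\in\partial G(x^+)$ and $g'\in\partial F^*(y^+)$. Adding (G-pc) for $g$ to the subgradient inequality for $g'$ gives the first inequality. The second follows from $\langle\xi,v-u^+\rangle=\delta^2$. The last is the Cauchy–Schwarz inequality for $M$. ∎

We average iterates by means of accuracy certificates, as in Nemirovski, Onn, and Rothblum [12]. Let steps with arbitrary starting points and step lengths produce $u^1,\dots,u^n$ and the cuts $\ell_1,\dots,\ell_n$. Let $E\subset X\times Y$ be non-empty, closed, convex, and bounded. Choose $\lambda$ in the unit simplex to minimise $\max_E\sum_i\lambda_i\ell_i$. We call $\bar u:=\sum_i\lambda_iu^i$ the *certified average on $E$*.

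**Lemma 2.2.** *The certified average satisfies*
$$\sup_{u\in E}\mathcal G(\bar u;u)\le\max_{u\in E}\sum_i\lambda_i\ell_i(u)=\max_{u\in E}\min_i\ell_i(u).$$

*Proof.* The inequality follows from Lemma 2.1 and the convexity of the gap. The equality is the minimax theorem [18], as $E$ is weakly compact and each $\ell_i$ is concave and continuous. ∎

### 2.3 Entropy numbers

For a bounded operator $A$ between Hilbert spaces, let
$$s_j(A):=\sup_{\dim V=j}\ \min_{x\in V,\,\|x\|=1}\|Ax\|,\qquad e_m(A):=\sup_{j\ge1}\,2^{-m/j}\bigl(s_1(A)\cdots s_j(A)\bigr)^{1/j},$$
where $s_j(A):=0$ if the domain has dimension less than $j$. The operator is compact exactly when $s_j(A)\to0$. In that case the $s_j(A)$ are its singular values, and by [5], $e_m(A)$ is within an absolute factor of the least radius for which $2^m$ balls cover the image of the unit ball. We only need the following consequence of the definition: for $\eta>0$,
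$$e_m(A)\le\eta\iff\prod_{j\ge1}\max\{1,s_j(A)/\eta\}\le2^m.\tag{2.4}$$

Given an integer $m\ge1$, our method uses numbers $L,\eta>0$ and a step length operator $S$ on $X_0^\perp$ such that
$$\|KP\|\le L\le2^m\eta,\qquad\|Kz\|\le\|Sz\|\quad(z\in X_0^\perp),\qquad e_m(S)\le\eta.\tag{2.5}$$
By (2.4), these conditions imply $\|S\|\le2^m\eta$.

**Example 2.1 (General $K$).** Take $\eta:=\max\{e_m(KP^\perp),2^{-m}\|K\|\}$ and any positive $L\in[\|KP\|,\|K\|]$. On $X_0^\perp$, define $S:=\max\{\eta,(P^\perp K^*KP^\perp)^{1/2}\}$ by the functional calculus. Then $s_j(S)\le\max\{\eta,s_j(KP^\perp)\}$ by the spectral theorem, so (2.4) gives (2.5).

**Example 2.2 (Finite codimension).** If $1\le d:=\dim X_0^\perp<\infty$, we may take $L=\|K\|$, $S=\|K\|I$, and $\eta=2^{-m/d}\|K\|$. All the step lengths below are then scalars.

## 3 A centre-of-gravity method

### 3.1 Derivation of the algorithm

Assume (2.5), and set
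$$\varepsilon:=2^{32}\frac{L^2R_y^2}{\gamma m^2}+2^{11}\frac{\eta R_xR_y}{m},\qquad\Lambda:=m\sqrt\varepsilon,\qquad f(h):=h\,\mathrm e^{-\Lambda/h},\quad f(0):=0.\tag{3.1}$$
The function $f$ is increasing and log-concave. Step $k+1$ will start from a point $v^k$, with step lengths $\sigma_k>0$ and
$$T_k:=\bigl[2\sigma_k(L^2P+S^2P^\perp)\bigr]^{-1}.$$
By (2.5), $T_k^{-1}\ge\sigma_kK^*K$. We denote the corresponding operator $M$ by $M_k$, and the results of the step by $u^{k+1}$, $\xi^{k+1}$, $\delta_{k+1}$, and $\ell_{k+1}$.

We split $u=z+w$, where $z\in X_0^\perp$ is identified with $(z,0)$, and $w=(w_x,w_y)\in X_0\times Y$. Then
$$\|z\|_{M_k}^2=2\sigma_k\|Sz\|^2,\qquad\|w\|_{M_k}^2\le4\sigma_kL^2\|w_x\|^2+2\sigma_k^{-1}\|w_y\|^2.\tag{3.2}$$
The variable $w$ will range over
$$W:=\{w\in X_0\times Y\mid\|w_x\|\le R_x,\ \|w_y\|\le\sqrt2R_y\}.$$
After $k\ge1$ steps we define
$$t_k(u):=\min_{1\le i\le k}\bigl(\ell_i(u)+\tfrac12\delta_i^2\bigr),\qquad b(w):=2-\|w_y\|^2/R_y^2,$$
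$$h_k(z,w):=\sqrt{\max\{t_k(z+w),0\}\,b(w)},\qquad h_k(z):=\max_{w\in W}h_k(z,w).$$
As a geometric mean of concave functions, $h_k(z,w)$ is jointly concave on the convex set where it is positive. The maximum is therefore attained by weak compactness, and $h_k(z)$ is also concave on the convex set where it is positive.

Roughly, $h_k(z)^2$ is the gap that the cuts have not yet excluded for comparison points with $P^\perp x=z$. If $z$ were known, an accelerated method would add a constant to $1/h_k(z)$ on each step, and so reduce $f(h_k(z))$ by a constant factor. We aim to achieve this for a fixed proportion of all $z$ at once. First we localise the near-maximisers.

**Lemma 3.1.** *Suppose $h^*:=h_k(z)>0$ is attained at $w^*$. Put $t^*:=t_k(z+w^*)$, $b^*:=b(w^*)$, and*
$$q(w):=\frac{\gamma\|w_x\|^2}{2t^*}+\frac{\|w_y\|^2}{R_y^2b^*}.$$
*Then every $w\in W$ with $h_k(z,w)>0$ satisfies*
$$b(w)\le2b^*\qquad\text{and}\qquad q(w-w^*)\le2\bigl(1-h_k(z,w)/h^*\bigr).$$

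*Proof.* Let $\chi(w):=t_k(z+w)/t^*+b(w)/b^*$. For any $w\in W$ and small $s>0$, the concavity of $t_k$ and $b$ gives
$$h_k\bigl(z,w^*+s(w-w^*)\bigr)^2\ge t^*b^*\bigl(1+s(\chi(w)-2)+O(s^2)\bigr).$$
Hence $\chi\le2=\chi(w^*)$ on $W$. By (2.3), $\chi+q$ is concave, so the maximality of $w^*$ improves this to $\chi(w)\le2-q(w-w^*)$. If $h_k(z,w)>0$, then $\chi(w)\ge b(w)/b^*$. Also $\chi(w)\ge2h_k(z,w)/h^*$ by the inequality of arithmetic and geometric means. Both claims follow. ∎

Thus, where $h_k(z)>0$, the maximiser $w_k(z)$ is unique. It is continuous by the same lemma, because $h_k(z,w)$ is continuous in $z$ uniformly over $w\in W$.

Let $Z\subset X_0^\perp$ be a finite-dimensional subspace that contains the $X_0^\perp$-components of $\xi^1,\dots,\xi^k$. Let $\nu$ be the centred Gaussian measure on $Z$ with covariance $(R_x^2/m)I$. We define the potential $\Phi_k$ and, if $\Phi_k>0$, the probability measure $\mu_k$ by
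$$\Phi_k:=\int f(h_k(z))\,d\nu(z),\qquad d\mu_k(z):=\Phi_k^{-1}f(h_k(z))\,d\nu(z).$$
The next step is then determined by
$$v^k:=\int\bigl(z+w_k(z)\bigr)\,d\mu_k(z),\qquad\bar h_k:=\int h_k(z)\,d\mu_k(z),\qquad\sigma_k:=\frac{2^{16}R_y^2}{\Lambda\bar h_k}.\tag{3.3}$$
The integrals converge because $h_k(z)^2$ grows at most linearly. They do not depend on the choice of $Z$. Indeed, enlarging $Z$ adds independent centred coordinates, on which $h_k$ and $w_k$ do not depend. Computing (3.3) requires no access to $G$ or $F^*$.

> **Algorithm 1** (Centre-of-gravity PDHGM)
>
> **Require:** $R_x,R_y>0$, an integer $m\ge1$, and $L,S,\eta$ satisfying (2.5).
>
> 1. Set $N:=50m$, $v^0:=0$, and $\sigma_0:=R_y/(2^m\eta R_x)$.
> 2. For $k=1,\dots,N$:
>    - Take the step (2.2) from $v^{k-1}$ with $\sigma_{k-1}$ and $T_{k-1}$.
>    - If $\Phi_k=0$, leave the loop. Otherwise compute $v^k$ and $\sigma_k$ by (3.3).
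> 3. Return the certified average $u_N=(x_N,y_N)$ on $U$.

### 3.2 Decrease of the potential

The classical centre-of-gravity method [9] rests on Grünbaum's inequality [6], which extends to log-concave measures [11]. A term of the same form as $-\log f$ also appears in the cutting plane potential of [24]. In our case the law of $z+w_k(z)$ need not be log-concave, so we use the following variant of Grünbaum's inequality.

**Lemma 3.2.** *Let $\Xi$ be an integrable real random variable, and let $\Psi:\mathbb R\to[0,1]$ be log-concave with $\Psi(s)\ge\mathbb P(\Xi\ge s)$ for all $s$. Then $\Psi(\mathbb E\Xi)\ge1/\mathrm e$.*

*Proof.* The hypothesis implies $\mathbb P(\Psi(\Xi)\le r)\le r$ for $r\in[0,1]$. By Jensen's inequality,
$$\log\Psi(\mathbb E\Xi)\ge\mathbb E\log\Psi(\Xi)\ge\int_0^1\log r\,dr=-1.\qquad∎$$

We also use Prékopa's theorem [15]: integrating out some of the variables of a log-concave function on $\mathbb R^n$ leaves a log-concave function.

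**Lemma 3.3.** *If $1\le k<N$ and $\Phi_k>0$, then $\Phi_{k+1}\le0.92\,\Phi_k$.*

*Proof.* Write $\xi:=\xi^{k+1}$ and $\delta:=\delta_{k+1}$, and choose $Z$ large enough for step $k+1$. We first find a set of $z$ with $\mu_k$-measure at least $0.1$, and then show that the integrand decreases by the factor $5$ on this set.

Define
$$\varphi(z,s):=\sup\{f(h_k(z,w))\mid w\in W,\ \langle\xi,z+w\rangle\ge s\},\qquad\sup\emptyset:=0.$$
As a partial supremum of a log-concave function, $\varphi$ is log-concave. Hence so is
$$\Psi(s):=\Phi_k^{-1}\int\varphi(z,s)\,d\nu(z)=\int\frac{\varphi(z,s)}{f(h_k(z))}\,d\mu_k(z).$$
The last integrand lies in $[0,1]$, and equals $1$ if $\Xi(z):=\langle\xi,z+w_k(z)\rangle\ge s$. Lemma 3.2 thus gives $\Psi(\langle\xi,v^k\rangle)\ge1/\mathrm e$. At $s=\langle\xi,v^k\rangle$, the integrand consequently exceeds $1/5$ on a set $E_1$ with
$$\mu_k(E_1)\ge\frac{1/\mathrm e-1/5}{4/5}>0.2.$$
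For each $z\in E_1$, the set
$$A(z):=\{w\in W\mid f(h_k(z,w))>f(h_k(z))/5\}$$
therefore contains a point $w'$ with
$$\langle\xi,z+w'\rangle\ge\langle\xi,v^k\rangle.\tag{3.4}$$

Next, $s\mapsto\mu_k\{z\mid h_k(z)\ge s\}$ is log-concave by Prékopa's theorem. It equals $1$ at $s=0$, and is at least $1/\mathrm e$ at $s=\bar h_k$ by Lemma 3.2. At $s=\bar h_k/20$ it is therefore at least $\mathrm e^{-1/20}\ge0.95$. Together with Markov's inequality, this shows that
$$E_2:=\{z\mid\bar h_k/20\le h_k(z)\le20\bar h_k\}$$
has $\mu_k(E_2)\ge0.9$. Hence $\mu_k(E_1\cap E_2)\ge0.1$.

Fix $z\in E_1\cap E_2$, and adopt the notation of Lemma 3.1. Let $w\in A(z)$ and $h:=h_k(z,w)\in(0,h^*]$. From $f(h)>f(h^*)/5$ we get $\Lambda(1/h-1/h^*)<\log5<2$. Thus $1-h/h^*\le2h^*/\Lambda$, and so $q(w-w^*)\le4h^*/\Lambda$. By (3.2),
$$\|w-w^*\|_{M_k}^2\le\max\Bigl\{\frac{8\sigma_kL^2t^*}{\gamma},\frac{2R_y^2b^*}{\sigma_k}\Bigr\}\frac{4h^*}{\Lambda}.$$
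We have $L^2/\gamma\le2^{-32}\Lambda^2/R_y^2$ by (3.1), and $b^*=(b^*)^2t^*/(h^*)^2\le4t^*/(h^*)^2$. Inserting $\sigma_k$ from (3.3) and using $z\in E_2$, we obtain
$$\|w-w^*\|_{M_k}^2\le2^{-11}t^*\max\Bigl\{\frac{h^*}{\bar h_k},\frac{\bar h_k}{h^*}\Bigr\}\le\frac{t^*}{100}.$$
The same bound holds for $w'$. Lemma 2.1 and (3.4) now yield
$$t_{k+1}(z+w)\le\langle\xi,v^k-z-w\rangle-\frac{\delta^2}2\le\langle\xi,w'-w\rangle-\frac{\delta^2}2\le\frac12\|w'-w\|_{M_k}^2\le\frac{t^*}{50}.$$
Since $b(w)\le2b^*$, it follows that $h_{k+1}(z,w)\le h^*/5$, and hence $f(h_{k+1}(z,w))\le f(h^*)/5$. For $w\in W\setminus A(z)$, the latter inequality holds because $h_{k+1}\le h_k$.

Thus $f(h_{k+1}(z))\le f(h_k(z))/5$ on $E_1\cap E_2$, while $f(h_{k+1}(z))\le f(h_k(z))$ everywhere. Integration gives $\Phi_{k+1}\le(1-0.1\cdot0.8)\Phi_k$. ∎

### 3.3 Main convergence result

It remains to show that the potential stays large for as long as the gap is not certified. The entropy number enters here through a small ball estimate, in the spirit of Kuelbs and Li [8]. We use Šidák's inequality [17]: centred jointly Gaussian variables satisfy $\mathbb P(|\zeta_i|\le c\text{ for all }i)\ge\prod_i\mathbb P(|\zeta_i|\le c)$.

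**Lemma 3.4.** *Let $n\le50m$, and let $p_1,\dots,p_n\in X_0^\perp$ have norms at most $1$. Suppose $Z$ contains $Sp_1,\dots,Sp_n$ and a point $z^\circ$ with $\|z^\circ\|\le R_x$. Then $\nu(z^\circ+C)\ge\mathrm e^{-2m}$ for*
$$C:=\{z\in Z\mid|\langle p_i,Sz\rangle|\le3\eta R_x/\sqrt m\ \text{ for all }i\}.$$

*Proof.* Since $C=-C$,
$$\nu(z^\circ+C)=\mathrm e^{-m\|z^\circ\|^2/(2R_x^2)}\int_C\cosh\bigl(m\langle z^\circ,z\rangle/R_x^2\bigr)\,d\nu(z)\ge\mathrm e^{-m/2}\nu(C).$$
Let $\Pi$ be the orthogonal projection onto $V:=\operatorname{span}\{p_1,\dots,p_n\}$. Under $\nu$, the vector $\zeta:=\sqrt m\,\Pi Sz/(\eta R_x)$ is a centred Gaussian in $V$, with $\mathbb E\langle p,\zeta\rangle^2=\|Sp\|^2/\eta^2$ for $p\in V$. Its principal standard deviations $a_1\ge a_2\ge\dots>0$ therefore satisfy $a_j\le s_j(S)/\eta$.

Let $\zeta'$ be a centred Gaussian with the same principal axes and standard deviations $\min\{a_j,1\}$. The density of $\zeta$ is pointwise at least $\prod_j\min\{1,1/a_j\}$ times that of $\zeta'$. This factor is at least $2^{-m}$ by (2.4). Each $\langle p_i,\zeta'\rangle$ has variance at most $1$, so Šidák's inequality gives
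$$\nu(C)\ge2^{-m}\,\mathbb P\bigl(|\langle p_i,\zeta'\rangle|\le3\text{ for all }i\bigr)\ge2^{-m}\,0.997^{50m}\ge\mathrm e^{-m}.\qquad∎$$

**Theorem 3.1.** *Suppose (G-pc) and (2.5) hold. Then Algorithm 1 takes at most $N=50m$ steps, and its output $u_N=\sum_i\lambda_iu^i$ satisfies*
$$\sup_{u\in U}\mathcal G(u_N;u)\le\max_{u\in U}\sum_i\lambda_i\ell_i(u)\le2\varepsilon=2^{33}\frac{L^2R_y^2}{\gamma m^2}+2^{12}\frac{\eta R_xR_y}{m}.$$
*If $U$ contains a solution $\hat u$, then also $\frac\gamma2\|P(x_N-\hat x)\|^2\le2\varepsilon$.*

**Remark 3.1.** Example 2.1 turns this estimate into (1.1). In codimension $d$, Example 2.2 shows that the gap is at most $\varepsilon$ after
$$O\Bigl(\frac{\|K\|R_y}{\sqrt{\gamma\varepsilon}}+d\log\Bigl(2+\frac{\|K\|R_xR_y}{\varepsilon}\Bigr)\Bigr)$$
steps with scalar step lengths. We need neither bounded domains nor separability of $G$.

*Proof of Theorem 3.1.* Let $n\le N$ be the number of steps taken. By Lemma 2.2 and (2.1), it suffices to derive a contradiction from the existence of $u^\circ=z^\circ+w^\circ\in U$ with
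$$\ell_i(u^\circ)\ge2\varepsilon\qquad(i=1,\dots,n).$$
By Lemma 2.1 and (3.2), there are $p_i\in X_0^\perp$ with $\|p_i\|\le1$ and
$$\langle\xi^i,z\rangle=\delta_i\sqrt{2\sigma_{i-1}}\,\langle p_i,Sz\rangle\qquad(z\in X_0^\perp).\tag{3.5}$$
We take $Z:=\operatorname{span}\{z^\circ,Sp_1,\dots,Sp_n\}$, and $C$ as in Lemma 3.4.

We first bound $\Phi_1$. Since $v^0=0$, Lemma 2.1, (3.5), and Young's inequality give
$$t_1(z+w)\le-\langle\xi^1,z+w\rangle-\tfrac12\delta_1^2\le\|w\|_{M_0}^2+2\sigma_0\langle p_1,Sz\rangle^2.$$
We have $f(h)\le h$, $b\le2$, and $L,\|S\|\le2^m\eta$. Using (3.2) and $\eta R_xR_y\le2^{-11}m\varepsilon$, we deduce
$$\begin{aligned}\Phi_1^2\le\int h_1(z)^2\,d\nu(z)&\le2\Bigl(4\sigma_0L^2R_x^2+\frac{4R_y^2}{\sigma_0}+2\sigma_0\|S\|^2R_x^2\Bigr)\\&\le20\cdot2^m\eta R_xR_y\le\mathrm e^{2m}\varepsilon.\end{aligned}\tag{3.6}$$

Next, with $\bar\sigma:=m\varepsilon/(9\eta^2R_x^2)$, we show by induction that
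$$\Phi_k\ge\mathrm e^{-3m}\sqrt\varepsilon\quad\text{and}\quad\sigma_k\le\bar\sigma\qquad(k=1,\dots,n).\tag{3.7}$$
By (3.1), $\sigma_0\le\bar\sigma$. Suppose $\sigma_0,\dots,\sigma_{k-1}\le\bar\sigma$. For $z\in C$ and $i\le k$, (3.5) yields
$$\ell_i(u^\circ+z)+\tfrac12\delta_i^2=\ell_i(u^\circ)-\langle\xi^i,z\rangle+\tfrac12\delta_i^2\ge2\varepsilon-\sigma_{i-1}\langle p_i,Sz\rangle^2\ge\varepsilon.$$
As $w^\circ\in W$ and $b(w^\circ)\ge1$, we get $h_k\ge\sqrt\varepsilon$ on $z^\circ+C$. Since $f(\sqrt\varepsilon)=\mathrm e^{-m}\sqrt\varepsilon$, Lemma 3.4 proves the first half of (3.7).

For the second half, Markov's inequality gives $\mu_k\{z\mid h_k(z)\le2\bar h_k\}\ge1/2$, so that $\Phi_k\le2f(2\bar h_k)$. But $2f(\sqrt\varepsilon/3)=\frac23\mathrm e^{-3m}\sqrt\varepsilon<\Phi_k$. Therefore $\bar h_k>\sqrt\varepsilon/6$, and
$$\sigma_k\le\frac{6\cdot2^{16}R_y^2}{m\varepsilon}\le\bar\sigma,$$
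the last inequality because $(m\varepsilon)^2\ge64\cdot2^{16}\eta^2R_x^2R_y^2$. This completes the induction.

In particular $\Phi_n>0$, so the loop was not left early, and $n=50m$. Lemma 3.3, (3.6), and $0.92^{49}<\mathrm e^{-4}$ now give
$$\Phi_n\le0.92^{49m}\,\mathrm e^m\sqrt\varepsilon<\mathrm e^{-3m}\sqrt\varepsilon.$$
This contradicts (3.7). ∎

### 3.4 Unknown radii

Algorithm 1 takes $N$, $R_x$, and $R_y$ as inputs, which the methods of [21] do not. A doubling scheme removes this requirement. In round $n=0,1,\dots$, we run Algorithm 1 for each $j=0,\dots,n$, with $R_x=R_y=2^j$, $m=2^{n-j}$, $L=\|K\|$, and $S,\eta$ from Example 2.1. After $N$ steps in total, we report $u_N:=\sum_{i\le N}\lambda_iu^i$, where $\lambda$ minimises over the unit simplex
$$\phi(\lambda):=\sup_{u\in X\times Y}\frac{\sum_{i\le N}\lambda_i\ell_i(u)}{1+\|u\|}.$$

**Proposition 3.1.** *Suppose (G-pc) holds and (P) has a solution $\hat u$. Then, for some $c>0$ depending only on $\|\hat u\|$,*
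$$\frac\gamma2\|P(x_N-\hat x)\|^2\le\mathcal G(u_N;\hat u)=O\Bigl(\frac1{N^2}+\frac{e_{\lceil cN\rceil}(KP^\perp)}{N}\Bigr).$$

*Proof.* Take the least $j$ with $2^j\ge1+\|\hat u\|$. Rounds $0,\dots,n$ use fewer than $200\cdot2^n$ steps. For $N\ge200\cdot2^j$, a run with radii $2^j$ and $m>cN$ has therefore been completed, where $c:=2^{-j}/400$. Let $\varepsilon$ be its parameter (3.1).

By Theorem 3.1, a convex combination $\ell$ of the cuts of this run is at most $2\varepsilon$ on the unit ball around $\hat u$. Moreover $\ell(\hat u)\ge0$ by Lemma 2.1 and (2.1). Concavity gives
$$\ell(u)\le2\varepsilon\max\{1,\|u-\hat u\|\}\le2^{j+1}\varepsilon(1+\|u\|)\qquad(u\in X\times Y).$$
Thus $\min\phi\le2^{j+1}\varepsilon$, and $\mathcal G(u_N;\hat u)\le(1+\|\hat u\|)\min\phi\le2^{2j+1}\varepsilon$. ∎

## 4 An explicit method in finite codimension

Suppose now that $1\le d:=\dim X_0^\perp<\infty$. At the price of a larger lower-order term, we can replace the integrals by rank-one updates. The scheme combines a projection onto each cut with a space dilation, and is related to the subgradient ellipsoid method of Rodomanov and Nesterov [16]. Its analysis compares a determinant with a trace, as for the second-order perceptron [1].

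> **Algorithm 2** (PDHGM with rank-one updates, one stage)
>
> **Require:** $R_x,R_y,r>0$ and $c\in X_0$.
>
> 1. Set $\sigma:=R_y/(\|K\|r)$, $T:=rI/(\|K\|R_y)$, $v^0:=(c,0)$, and $B_0:=3\operatorname{diag}(r^2P+R_x^2P^\perp,\,R_y^2I)$. Also set
> $$\kappa:=\frac{36\|K\|R_y}{\gamma r},\quad\beta:=d\log\Bigl(1+\frac{\kappa R_x^2}{r^2}\Bigr),\quad n:=\lfloor4\kappa+4\beta^2\rfloor+1,\quad\theta:=n^{-1/2}.$$
> 2. For $k=1,\dots,n$, take the step (2.2) from $v^{k-1}$. If $\xi^k=0$, return $u^k$, which is a solution. Otherwise set
> $$g^k:=\frac{\xi^k}{\|\xi^k\|_{B_{k-1}}},\qquad\alpha_k:=\frac{\gamma r^2/8+\delta_k^2}{\|\xi^k\|_{B_{k-1}}},$$
> $$v^k:=v^{k-1}-(\alpha_k+\theta)B_{k-1}g^k,\qquad B_k:=B_{k-1}-\frac{\theta}{1+\theta}(B_{k-1}g^k)\otimes(B_{k-1}g^k).$$
> 3. Return $\bar u:=\sum_k\lambda_ku^k$, where $\lambda$ minimises $\sum_k\lambda_k\langle\xi^k,u^k-v^0\rangle+\|\sum_k\lambda_k\xi^k\|_{B_0}$ over the unit simplex.

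Each $B_k$ is stored as $B_0$ together with $k$ vectors. The last line is a second-order cone program in $n$ variables.

**Theorem 4.1.** *Suppose (G-pc) holds, $U$ contains a solution $\hat u$, and $0<\varepsilon<\gamma R_x^2/2$. Start with $(c,r)=(0,R_x)$. While $\gamma r^2/2>\varepsilon$, run Algorithm 2 and replace $(c,r)$ by $(P\bar x,r/2)$. Then the last output satisfies $\frac\gamma2\|P(\bar x-\hat x)\|^2\le\mathcal G(\bar u;\hat u)\le\varepsilon$. For an absolute constant $C$, the total number of steps is at most*
$$204\,\frac{\|K\|R_y}{\sqrt{\gamma\varepsilon}}+Cd^2\log^3\Theta,\qquad\Theta:=2+\frac{\gamma R_x^2+\|K\|R_xR_y}{\varepsilon}.$$

*Proof.* We claim that a stage started with $\|P\hat x-c\|\le r$ achieves $\mathcal G(\bar u;\hat u)\le\gamma r^2/8$. By (2.1), the next stage then starts under the same hypothesis.

We may assume that no $\xi^k$ vanishes. The ellipsoid $E:=\{u\mid\|u-v^0\|_{B_0^{-1}}\le1\}$ contains $\hat u$. The output is the certified average on $E$ for the cuts (2.3) with $\gamma$ replaced by $0$. If the claim fails, Lemma 2.2 therefore gives $u\in E$ with $\langle\xi^k,u^k-u\rangle\ge\gamma r^2/8$ for all $k$. Equivalently,
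$$a_k:=\langle g^k,v^{k-1}-u\rangle\ge\alpha_k.$$

Put $\Delta_k:=\|v^k-u\|^2_{B_k^{-1}}$, so that $\Delta_0\le1$ and $a_k^2\le\Delta_{k-1}$. Since $B_k^{-1}=B_{k-1}^{-1}+\theta\,g^k\otimes g^k$,
$$\Delta_k=\Delta_{k-1}-2(\alpha_k+\theta)a_k+(\alpha_k+\theta)^2+\theta(a_k-\alpha_k-\theta)^2.$$
If $\Delta_{k-1}\le3$, then $0\le a_k-\alpha_k\le2$, so $(a_k-\alpha_k-\theta)^2\le2(a_k-\alpha_k)+\theta^2$. Hence
$$\Delta_k-\Delta_{k-1}\le\alpha_k^2-2\alpha_ka_k+\theta^2+\theta^3\le-\alpha_k^2+2/n.$$
By induction, $\Delta_k\le3$ for all $k$, and $\sum_k\alpha_k^2\le3$.

Lemma 2.1 and $M\le2D$ imply $\|\xi^k\|_{D^{-1}}^2\le2\delta_k^2$. As $(\gamma r^2/8+\delta_k^2)^2\ge\gamma r^2\delta_k^2/2$, we get $\alpha_k^2\ge\frac14\gamma r^2\|g^k\|_{D^{-1}}^2$. Inserting the step lengths and summing,
$$3\sum_k\bigl(r^2\|g_x^k\|^2+R_y^2\|g_y^k\|^2\bigr)\le\kappa.$$
Consider the finite-rank operator $Q:=\sum_k(B_0^{1/2}g^k)\otimes(B_0^{1/2}g^k)$. By the last estimate, its diagonal blocks on $X_0\times Y$ and on $X_0^\perp$ have traces at most $\kappa$ and $\kappa R_x^2/r^2$, respectively. Since $\|g^k\|_{B_{k-1}}=1$, we have $\det(I+\theta Q)=(1+\theta)^n$. By Fischer's inequality, this determinant is at most the product of the determinants of the two diagonal blocks. Therefore
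$$n\theta/2\le n\log(1+\theta)\le\theta\kappa+\beta.$$
This gives $n\le2\kappa+2\beta\sqrt n\le2\kappa+n/2+2\beta^2$, contrary to the choice of $n$. The claim follows.

Finally, all stages have $r>\sqrt{2\varepsilon/\gamma}$. The terms $4\kappa$ form a geometric sequence, whose sum is at most $288\|K\|R_y/\sqrt{2\gamma\varepsilon}$. There are $O(\log\Theta)$ stages, and in each of them $\kappa R_x^2/r^2\le18\Theta^{3/2}$. This bounds the remaining terms. ∎

## 5 Limits of acceleration

Fix $K$, $P\neq0$, $\gamma$, $R_x$, and $R_y$. A *method with $N$ iterations* knows these data. It makes $2N$ calls, alternately to resolvents $(I+T\partial G)^{-1}$ and $(I+\Sigma\partial F^*)^{-1}$. The arguments, the step length operators $T$ and $\Sigma$, and the output $x_N$ may be arbitrary deterministic functions of the earlier answers. Any $N$ calls in another order fit this pattern after inserting dummy calls. We set
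$$\mathcal E_N:=\inf_{\text{methods}}\ \sup_{(G,F^*)}\ \gamma\|P(x_N-\hat x)\|^2,$$
where the supremum runs over the problems that satisfy (G-pc) and have a solution in $U$.

**Theorem 5.1.** *For all $N\ge1$,*
$$\mathcal E_N\ge2^{-11}\min\Bigl\{\gamma R_x^2,\ \frac{s_{4N}(KP)^2R_y^2}{\gamma N^2}+\frac{s_{4N}(KP^\perp)R_xR_y}{N}\Bigr\}.$$
*This remains true if we only admit problems with $\operatorname{dom}G\times\operatorname{dom}F^*\subset U$.*

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [13]. As in Woodworth and Srebro [22], the links of a chain are divided between two functions.

*Proof.* Let $V$ be a $4N$-dimensional subspace of $X_0^\perp$ or of $X_0$ on which $\|Kx\|\ge s\|x\|$, where $s>0$. Define $J:KV\to V$ by $KJ=sI$, so that $\|J\|\le1$. Fix a unit vector $p\in X_0$, and numbers $\rho,r\in(0,R_x/2]$ to be chosen below.

With $n:=2N-1$, we will select orthonormal vectors $q_1,\dots,q_n\in KV$ while the method runs. Put
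$$x_i:=\frac{\rho}{\sqrt{2N}}\sum_{j=1}^i(-1)^jJq_j,\qquad y_i:=\frac{R_y}{\sqrt{2N}}\sum_{j=1}^iq_j,$$
and
$$C_i:=\begin{cases}\operatorname{conv}\{x_j+rp,\ x_j-rp\mid0\le j\le i,\ j\text{ even}\},&i\text{ even},\\ \operatorname{conv}\{y_j\mid1\le j\le i,\ j\text{ odd}\},&i\text{ odd}.\end{cases}$$
Write $\iota_C$ for the indicator function of $C$. For $i=0,\dots,n$, we answer call $i+1$ as if $G=\frac\gamma2\|P\cdot\|^2+\iota_{C_i}$ when $i$ is even, and as if $F^*=\iota_{C_i}$ when $i$ is odd. The inclusion defining the resolvent determines a normal vector $g_i$ to $C_i$ at the answer.

If $i<n$, we then choose a unit vector $q_{i+1}\in KV$ orthogonal to $Kp$, to $q_1,\dots,q_i$, to $J^*g_j$ for even $j\le i$, and to $g_j$ for odd $j\le i$. This is possible, as there are $2i+2<4N$ conditions.

After the last call, set $\hat x^\pm:=x_n\pm rp$ and $C^\pm:=\operatorname{conv}(C_{n-1}\cup\{\hat x^\pm\})$. We consider the two problems
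$$G^\pm:=\frac\gamma2\|P\cdot\|^2+\iota_{C^\pm},\qquad F^*:=\iota_{C_n}.$$
They satisfy (G-pc), and their domains lie in $U$. For even $i$, the set $C^\pm$ contains $C_i$, and each of its generating points differs from a point of $C_i$ by a vector orthogonal to $g_i$. Hence $g_i$ is also normal to $C^\pm$ at the answer given. The same argument applies to $C_n$ for odd $i$. As resolvents are single-valued, all answers are correct for both problems. The method thus returns the same point for both.

We next check that $(\hat x^\pm,y_n)$ is a solution. With $\omega:=s\rho R_y/(2N)$, we have $\langle K\hat x^\pm,y_j\rangle=-\omega$ for every odd $j$. Thus $K\hat x^\pm\in\partial F^*(y_n)$. For $x\in C_{n-1}$ we have $\langle Kx,y_n\rangle=0$. If $\|P\cdot\|\le2r$ on $C^\pm$, it follows that
$$\langle\gamma P\hat x^\pm+K^*y_n,\,x-\hat x^\pm\rangle\ge\omega-8\gamma r^2\qquad(x\in C_{n-1}).$$
So (OC) holds if also $8\gamma r^2\le\omega$. Since $\|P(\hat x^+-\hat x^-)\|=2r$, we then obtain $\mathcal E_N\ge\gamma r^2$.

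Both requirements hold for each of the following choices, provided the stated $s$ is positive.

- Take $V\subset X_0^\perp$, $s=s_{4N}(KP^\perp)/2$, $\rho=R_x/2$, and $\gamma r^2=\min\{\gamma R_x^2/4,\ s_{4N}(KP^\perp)R_xR_y/(64N)\}$.
- Take $V\subset X_0$, $s=s_{4N}(KP)/2$, and $\rho=r=\min\{R_x/2,\ s_{4N}(KP)R_y/(32\gamma N)\}$.

If $s=0$, the corresponding bound is trivial. The larger of the two bounds gives the claim. ∎

**Corollary 5.1.** *Let $0<\alpha\le1$. Then*

1. *$\mathcal E_N=o(1/N)$ if and only if $KP^\perp$ is compact;*
2. *$\mathcal E_N=O(1/N^{1+\alpha})$ if and only if $s_j(KP^\perp)=O(j^{-\alpha})$.*

*In particular, the full rate $O(1/N^2)$ is attainable if and only if $s_j(KP^\perp)=O(1/j)$.*

*Proof.* Write $s_j$ and $e_m$ for the quantities associated with $KP^\perp$. Necessity follows from Theorem 5.1, since $s_j$ is non-increasing.

For sufficiency, Theorem 3.1 and Example 2.1 give $\mathcal E_N=O(1/N^2+e_m/N)$ with $m=\lfloor N/50\rfloor$. If $s_j\to0$, then $(s_1\cdots s_j)^{1/j}\to0$, and so $e_m\to0$. If $s_j\le cj^{-\alpha}$, then $j!\ge(j/\mathrm e)^j$ and $t^\alpha\le2^t$ give
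$$e_m\le c\,\mathrm e^\alpha m^{-\alpha}\sup_{j\ge1}\,(m/j)^\alpha2^{-m/j}\le c\,\mathrm e\,m^{-\alpha}.\qquad∎$$

**Remark 5.1.** The lower bound involves singular values, and the upper bound entropy numbers. When the singular values decay faster than every power, we do not know whether the second term of (1.1) is sharp.

## 6 Examples

**Example 6.1 (Regularised least squares).** In finite dimensions, let $G(x)=\frac12\|a-Ax\|^2$ with $A\ne0$. Then (G-pc) holds with $X_0^\perp=\ker A$, and $\gamma$ the least positive eigenvalue of $A^*A$. This covers the Lasso and the discretised inpainting and deblurring problems of [21, §5.1]. For inpainting, $d$ is the number of missing pixels. Theorem 4.1 gives the rate $O(1/N^2)$ for all of them, with a leading constant independent of $d$.

**Example 6.2 (TGV² denoising).** In [21, §5.2], the space $X_0^\perp$ consists of auxiliary vector fields, and $\|Kz\|\ge\|z\|$ on it. Thus $s_j(KP^\perp)\ge1$ for $j\le d$, where $d$ is twice the number of pixels. By Theorem 5.1, no guarantee that covers all $G$ and $F^*$ with this coupling can remove the $1/N$ term while $N\le d/4$. By Theorem 3.1, that term decays like $2^{-N/(50d)}/N$.

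**Example 6.3 (Smoothing couplings).** Let $X_0^\perp=L^2(\Omega)$ for a bounded domain $\Omega\subset\mathbb R^n$. Suppose $K$ acts on this space as the inverse Dirichlet Laplacian into $L^2(\Omega)$, as it does for a distributed control without a quadratic cost. By Weyl's law, $s_j(KP^\perp)$ is of the order $j^{-2/n}$. For $n\le2$, full acceleration is therefore possible although the codimension is infinite. For $n=3$, Theorems 3.1 and 5.1 show that $\mathcal E_N$ is exactly of the order $N^{-5/3}$.
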